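\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}

\newtheorem{theorem}{Theorem}
\newcommand{\Amin}{\mathbf A_{\min}}
\newcommand{\Amax}{\mathbf A_{\max}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\corr}{corr}

\title{Online Min $k$-Cut: Best-Order Analysis\\ of the Greedy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee and Ding proved that every graph has a vertex order on which the online greedy algorithm finds a minimum cut. We ask how far this is from being true for cuts with $k$ parts. The first $k$ vertices, called seeds, open the parts, and each later vertex joins the part to which it has the most weight.

1) For every $k\ge3$ the statement is false, but it can be restored by overruling the algorithm $O(k)$ times, whatever the size of the graph. Given a minimum $k$-cut of a connected weighted graph and any one seed from each part, some order produces that cut with at most $(\varphi+o(1))k$ corrections, where $\varphi=(1+\sqrt5)/2$. The constant $\varphi$ is best possible. Even if the seeds may be chosen, some graphs need $1.41k$ corrections when $k$ is large.
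2) With prescribed seeds and no corrections, the best order approximates the lightest cut separating the seeds within a factor $k/2$, and this is tight.
3) For maximum $k$-cut with $k\ge3$ the best order guarantees a ratio of only $1-\Theta(1/k)$, as every order does.
\end{abstract}

\tableofcontents

\section{Introduction}
The main part of this paper counts how often the greedy algorithm has to be overruled, in the most favourable arrival order, before it finds a minimum $k$-cut. We then study what the algorithm achieves when left alone. The last section treats maximum $k$-cut.

\subsection{Best-Order Analysis}
In the vertex arrival model an online algorithm $\mathbf A$ receives the vertices of a graph $G$ in some order $\pi$. Each vertex comes with its edges to the earlier ones and must be assigned to a part at once. Banerjee and Ding \cite{BD} proposed to compare problems by the value $\mathbf A(G,\pi)$ under the \emph{best} order $\pi$. They showed that $\mathsf{MinCut}$ and $\mathsf{MaxCut}$ have a \emph{greedy property}: on every weighted graph, the greedy algorithm is optimal for at least one order.

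The restriction to greedy algorithms matters, because an unrestricted algorithm can read the solution from the order. For example, put $v_1$ on one side, put $v_2,v_3,\dots$ on the other side up to and including the first $v_i$ ($i\ge 3$) with $w(v_1,v_i)<w(v_1,v_{i-1})$, and put the rest with $v_1$. Under a suitable order this rule outputs any cut whose crossing pairs do not all have the same weight. In contrast, the greedy property is a statement about the structure of optimal cuts. It says that a minimum cut grows from two vertices by majority vote.

It is natural to ask whether a minimum $k$-cut grows from $k$ vertices by plurality vote, and if not, how much help the process needs.

\subsection{Greedy with Corrections}
We measure help by the number of \emph{corrections}, which are steps where the greedy choice is overruled. For every $k\ge3$ there are graphs that need corrections in all orders. One might expect their number to grow with the graph, as it does for multiway cut and maximum $k$-cut (see the remarks in Section~\ref{sec:max}). For minimum $k$-cut it does not.

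Suppose that an adversary chooses a connected weighted graph, a minimum $k$-cut, and one seed in each part, and that we order the other vertices. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the worst-case number of corrections needed to produce this cut is
$$\Bigl(\frac{1+\sqrt5}{2}+o(1)\Bigr)k \qquad (k\to\infty).$$
If we may also choose the minimum $k$-cut and the seeds, the number lies between $1.41k$ and $1.62k$ for large $k$.

The golden ratio comes from an exchange argument. A part that needs many corrections can be split cheaply into many pieces. Splitting a fraction $\xi$ of the parts and merging all the others multiplies the expected weight of the cut by at most $3\xi-\xi^2$. This is less than $1$ when $\xi<\varphi^{-2}$, so the exchange cannot reliably create $k$ pieces. The main difficulty is the case where a few parts hold most of the corrections. We must then split off a fraction of a single part at the same price.

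\subsection{Greedy without Corrections}
When the seeds are prescribed and no corrections are allowed, the natural benchmark is the lightest $k$-cut separating the seeds, that is, a minimum multiway cut. The best-order ratio of the greedy algorithm is exactly $k/2$ (Theorem~\ref{thm:ratio}). The case $k=2$ is the greedy property of $\mathsf{MinCut}$. The lower bound holds even if the seeds come from a minimum $k$-cut, and it remains $\Omega(k)$ with $k/4$ corrections. For such seeds, the worst-case ratio therefore falls from $\Theta(k)$ to $1$ as the number of corrections rises by a constant factor. On unweighted simple graphs with freely chosen seeds, the ratio is at most $2-2/k$ (Theorem~\ref{thm:simple}).

For maximum $k$-cut every order loses at most a $1/k$ fraction of the optimum. Theorem~\ref{thm:max} shows that for $k\ge3$ the best order can lose a $1/(1024k)$ fraction.

\section{Results for Minimum $k$-Cut}
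\subsection{Problem Definition and Notations}
A graph $G=(V,w)$ has a weight $w(u,v)\ge0$ on each pair of distinct vertices, and its edges are the pairs of positive weight. For disjoint $X,Y\subseteq V$ let $w(X,Y)$ be the total weight between them, and let $d(X)=w(X,V\setminus X)$. For a partition $P$ of $V$ let $w(P)$ be the total weight of the edges between different parts. A \emph{$k$-cut} is a partition $P=(V_1,\dots,V_k)$ into $k\ge2$ nonempty parts. We call $s=(s_1,\dots,s_k)$ \emph{seeds for $P$} if $s_i\in V_i$ for all $i$.

The input may end at any time, so an online algorithm has to put the first $k$ vertices in different parts. The greedy algorithm $\Amin$ is Algorithm~\ref{alg:greedy}. Its counterpart $\Amax$ minimizes instead of maximizing in line 3. The tie-breaking rule matters only in Theorems~\ref{thm:ratio}(i) and~\ref{thm:simple}.

\begin{algorithm}[h!]
\caption{The greedy algorithm $\Amin$ on the order $v_1,\dots,v_n$}
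\label{alg:greedy}
\begin{algorithmic}[1]
\STATE $X_i\leftarrow\{v_i\}$ for $i=1,\dots,k$
\FOR{$t=k+1,\dots,n$}
\STATE let $j$ be the smallest index maximizing $w(v_t,X_j)$
\STATE $X_j\leftarrow X_j\cup\{v_t\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{correction} replaces the index $j$ in line 3 by another one. Let $\corr(G,P,s)$ be the least number of corrections with which $\Amin$ outputs $P$, over all orders that begin with $s$. Define
$$c(k)=\sup_G\ \max_{P,s}\ \corr(G,P,s),\qquad c^*(k)=\sup_G\ \min_{P,s}\ \corr(G,P,s).$$
Here $G$ ranges over connected graphs with at least $k$ vertices, $P$ over the minimum $k$-cuts of $G$, and $s$ over the seeds for $P$. Clearly $c^*(k)\le c(k)$. The greedy property of $\mathsf{MinCut}$ says that $c^*(2)=0$.

\subsection{Related Work}
The starting point is \cite{BD}, which treats $k=2$ with a different tie-breaking rule. We know of no earlier best-order analysis of $k$-cuts. Best orders have been considered for weighted independent set \cite{AADK} and for serial dictatorships \cite{CR}. Counting corrections in the best order is analogous to the best-sequence mistake bound in online learning \cite{BKM}. In the $k$-cut literature the word ``greedy'' usually refers to a different, offline algorithm that repeatedly removes minimum cuts \cite{SV,Ro}.

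The closest structural results describe one part of a minimum $k$-cut by a few terminals. This line of work begins with Goldschmidt and Hochbaum \cite{GH}, and was extended by Chandrasekaran and Chekuri \cite{CC} and by Beideman, Chandrasekaran and Wang \cite{BCW}. For example, if $d(U)$ is less than the weight of a minimum $k$-cut, then $U$ is the source side of the unique minimum $(S,T)$-cut for some $S,T$ of size at most $2k-2$ \cite[Theorem 1.2]{BCW}. Such a set $U$ can be grown greedily from $S$, by the argument that ends the proof of Theorem~\ref{thm:simple}. This route spends $O(k)$ corrections on each part, or $O(k^2)$ in all. Our bound is linear for all the parts together.

Our proofs are self-contained, but three ingredients of the upper bound are borrowed. Growing a set by thresholds is the process behind target set selection \cite{Ch}. Taking a minimal set of terminals and examining what is lost when one is dropped is the method of \cite{CC,BCW}. Comparing the optimum with a random coarsening of a finer partition is familiar from Karger and Stein \cite{KS}.

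\subsection{Upper Bound on the Number of Corrections}
\begin{theorem}[Upper bound]\label{thm:upper}
We have $c(k)\le 3k-4$ for every $k\ge2$, and $c(k)\le(\varphi+o(1))k$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Fix a connected graph $G$, a minimum $k$-cut $P=(V_1,\dots,V_k)$ and seeds $s$ for $P$. Note that $w(P)>0$. After the seeds we will present the rest of $V_1$, then the rest of $V_2$, and so on. While $V_i$ is being presented, the placed vertices outside it are
$$O_i=V_1\cup\dots\cup V_{i-1}\cup\{s_{i+1},\dots,s_k\}.$$
We say that $v\in V_i\setminus\{s_i\}$ \emph{owns} its edges to $O_i$, and we put $m(v)=w(v,O_i)$. Seeds own nothing, and $m(s_i)=0$. An edge from $u\in V_i$ to $v\in V_j$ with $i<j$ can be owned by $u$ only if $v=s_j$. So no edge has two owners, and $\sum_v m(v)\le w(P)$.

For $M\subseteq V_i\setminus\{s_i\}$, start from $X=M\cup\{s_i\}$ and keep adding vertices $v\in V_i$ with $w(v,X)>m(v)$. Call the final set $\cl_i(M)$. Since weights are nonnegative, it does not depend on the order of the additions. Choose $M_i$ minimal under inclusion with $\cl_i(M_i)=V_i$, and put $p_i=|M_i|$ and $p=\sum_i p_i$.

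Within $V_i$ we present $M_i$ first, with corrections where necessary, and then the other vertices in the order in which they were added. Each of these has more weight to part $i$ than to all other parts together. Hence $\corr(G,P,s)\le p$, and it remains to bound $p$.

For $v\in V_i$ let
$$I(v)=\{x\in M_i: v\notin\cl_i(M_i\setminus\{x\})\}$$
be the set of members of $M_i$ on which $v$ depends. Then $I(s_i)=\emptyset$, and the minimality of $M_i$ gives $I(x)=\{x\}$ for $x\in M_i$. No vertex can be added to $\cl_i(M_i\setminus\{x\})$, so
\begin{equation}\label{eq:key}
w\bigl(v,\{u\in V_i: x\notin I(u)\}\bigr)\le m(v)\qquad\text{for every }x\in I(v).
\end{equation}
The \emph{base} of $V_i$ is the set of its vertices with $I(v)=\emptyset$. For $\Gamma\subseteq M_i$ put
$$C_\Gamma=\{v\in V_i:\emptyset\ne I(v)\subseteq\Gamma\}.$$
Fix a linear order on $M_i$. Sorting the vertices of $C_\Gamma$ by $\max I(v)$ divides $C_\Gamma$ into $|\Gamma|$ nonempty \emph{layers}.

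To obtain the first bound, split each $V_i$ into its base and the $p_i$ layers of $C_{M_i}$. Charge an edge between two of these sets to its end in the higher layer, the base being lowest. By \eqref{eq:key} with $x=\max I(v)$, the charge to $v$ is at most $m(v)$. We get a partition of $V$ into $k+p$ sets, of weight at most $2w(P)$. The $k-1$ sets with the smallest values of $d$, together with the union of the others, form a $k$-cut. Thus $w(P)\le 4w(P)(k-1)/(k+p)$, and $p\le3k-4$.

For the second bound, fix a real number $0<\xi<\varphi^{-2}$ and an integer $t\ge7$. Since $\varphi^{-2}=(3-\sqrt5)/2$, we have $\xi<2/5$ and $\rho:=3\xi-\xi^2<1$.

\medskip
\noindent\textbf{Claim.} For each $i$ there is a random family of disjoint nonempty subsets of $V_i$, called \emph{pieces}, and a rule charging each edge of $G[V_i]$ that leaves a piece to one of its ends, with the following properties.

(a) Each $v\in V_i$ lies in a piece with probability $q_v\le\xi$, and the expected weight charged to $v$ is at most $\bigl(2\xi-\xi^2-(1-\xi)q_v\bigr)m(v)$.

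(b) The number of pieces is a sum of independent random variables with values in $[0,t]$. Its mean is at least $\xi\bigl(1+(1-1/t)p_i\bigr)$.

\paragraph{Case 1: $p_i<t$.}
With probability $\xi$ take the base and the $p_i$ layers of $C_{M_i}$ as pieces, and charge as above. Otherwise take no pieces. Then $q_v=\xi$ and the expected charge is at most $\xi m(v)$, which gives (a). The mean number of pieces is $\xi(1+p_i)$, which gives (b).

\paragraph{Case 2: $p_i\ge t$.}
We partition $M_i$ into \emph{groups}, starting from singletons. Call a group \emph{small} if it has at most two elements. As long as there are two small groups and a vertex $v$ such that $I(v)$ meets both and lies in their union, merge them and call $v$ the \emph{witness} of the merge. At the end every group has at most four elements. We now select groups independently.

A small group $\Gamma$ is selected with probability $\xi$. If it is selected, the $|\Gamma|$ layers of $C_\Gamma$ become pieces.

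A group $\Gamma$ of size three or four is selected with probability $3\xi/5$. Its merge history is a binary tree whose $2|\Gamma|-1$ nodes are subsets of $\Gamma$. For $v\in C_\Gamma$ let $\Delta(v)$ be the smallest node containing $I(v)$. If $\Gamma$ is selected, we split $C_\Gamma$ into pieces according to $\Delta(v)$. There are $2|\Gamma|-1$ pieces, because a leaf $\{x\}$ receives $x$ and an internal node receives its witness.

As $\frac35(2|\Gamma|-1)\ge|\Gamma|$ for $|\Gamma|\ge3$, every group contributes at least $\xi|\Gamma|$ pieces in expectation. It never contributes more than seven. Since $p_i\ge1+(1-1/t)p_i$, this proves (b).

Call a vertex \emph{inner} if it lies in $C_\Gamma$ for some group $\Gamma$, and \emph{outer} if $I(v)$ meets at least two groups. All other vertices of $V_i$ are in the base. Edges leaving pieces are charged as follows.
\begin{itemize}
\item An edge from a piece to an outer vertex is charged to the outer vertex.
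\item An edge from a piece to the base, or to an inner vertex of another group, is charged to an end that lies in a piece.
\item An edge between two pieces of one small group is charged to its end in the higher layer.
\item An edge $uv$ between two pieces of one larger group is charged to an end $v$ with $\Delta(v)\not\subseteq\Delta(u)$. Such an end exists because $\Delta(u)\ne\Delta(v)$.
\end{itemize}
Base vertices lie in no piece and are never charged. We check (a) for the other vertices.

\emph{Inner vertices of small groups.} Here $q_v=\xi$, and $v$ is charged only when its group is selected. Every edge $uv$ charged to $v$ has $\max I(v)\notin I(u)$. By \eqref{eq:key} the expected charge is at most $\xi m(v)$, as required.

\emph{Inner vertices of larger groups.} Here $q_v=3\xi/5$, and again $v$ is charged only when its group is selected. If $uv$ is charged to $v$, then $I(u)$ is disjoint from $\Delta(v)$ or lies within one child of $\Delta(v)$. If $\Delta(v)$ is a leaf, \eqref{eq:key} bounds the charge by $m(v)$. Otherwise $I(v)$ has elements $x,x'$ in the two children of $\Delta(v)$, and each such $I(u)$ misses $x$ or $x'$. Applying \eqref{eq:key} to both bounds the charge by $2m(v)$. The expected charge is therefore at most $\frac65\xi m(v)$. Since $\xi\le1/2$,
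$$\tfrac65\xi\le\tfrac75\xi-\tfrac25\xi^2=2\xi-\xi^2-(1-\xi)q_v.$$

\emph{Outer vertices.} Here $q_v=0$. Put $b_\Gamma=w(v,C_\Gamma)$ for each group $\Gamma$. The charge to $v$ is the sum of $b_\Gamma$ over the selected groups. For every group $\Gamma'$ that meets $I(v)$, \eqref{eq:key} gives
$$\sum_{\Gamma\ne\Gamma'}b_\Gamma\le m(v).$$
If $I(v)$ meets at least three groups, we add three of these inequalities and get $\sum_\Gamma b_\Gamma\le\frac32m(v)$. The expected charge is then at most $\frac32\xi m(v)$. If $I(v)$ meets exactly two groups, then one of them, say $\Gamma'$, is not small, since the merging has stopped. The inequality for the other group gives $b_{\Gamma'}\le m(v)$. So the expected charge is at most
$$\xi\sum_{\Gamma\ne\Gamma'}b_\Gamma+\tfrac35\xi\, b_{\Gamma'}\le\tfrac85\xi\, m(v).$$
Both bounds suffice, because $\frac85\xi\le2\xi-\xi^2$ for $\xi\le2/5$. This proves the Claim.

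\medskip
Apply the Claim independently to $V_1,\dots,V_k$, and let $Z$ be the total number of pieces. Let $P'$ be the partition consisting of the pieces and one further part that holds all remaining vertices, if there are any. An edge $uv$ cut by $P$ is cut by $P'$ with probability
$$1-(1-q_u)(1-q_v)\le\xi+(1-\xi)q_v.$$
By (a), the edges owned by $v$ and the edges charged to $v$ together contribute at most $\rho\, m(v)$ to $\mathbb E[w(P')]$. An edge cut by $P$ that has no owner is cut by $P'$ with probability at most $2\xi-\xi^2\le\rho$. Hence
$$\mathbb E[w(P')]\le\rho\, w(P).$$
If $Z\ge k$ then $P'$ can be coarsened to a $k$-cut, and so $w(P')\ge w(P)$. Markov's inequality gives $\mathbb P[Z\ge k]\le\rho$.

Let $\mu=\mathbb E[Z]$. By (b) the variance of $Z$ is at most $t\mu$. If $\mu>k$, Chebyshev's inequality yields
$$1-\rho\le\mathbb P[Z<k]\le\frac{t\mu}{(\mu-k)^2}.$$
Thus $\mu\le k+O(\sqrt k)$, with a constant depending only on $\xi$ and $t$. On the other hand $\mu\ge\xi\bigl(k+(1-1/t)p\bigr)$ by (b). It follows that
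$$\limsup_{k\to\infty}\frac{c(k)}k\le\frac{1/\xi-1}{1-1/t}.$$
Letting $t\to\infty$ and $\xi\to\varphi^{-2}$, the right side tends to $\varphi^2-1=\varphi$.
\end{proof}

A correction is described by a position and a part. So, in the best order, $O(k\log n)$ bits of advice let the greedy algorithm find any minimum $k$-cut of a connected graph with $n$ vertices.

\subsection{Lower Bound on the Number of Corrections}
The next theorem shows that the constant $\varphi$ cannot be improved. It also shows that choosing the seeds saves at most about $13\%$ of the corrections in the worst case, for large $k$.

\begin{theorem}[Lower bound]\label{thm:lower}
(i) $c^*(k)\ge k-2$ for every $k\ge3$.\\
(ii) $c(k)\ge(\varphi-o(1))k$ as $k\to\infty$.\\
(iii) $c^*(k)\ge1.41k$ for all sufficiently large $k$.
\end{theorem}

\begin{proof}
All three parts use one construction. Its parameters are reals $\sigma_1,\dots,\sigma_k\ge0$ with sum $1$ and integers $n_1,\dots,n_k\ge0$ with sum $N\ge1$. For a set $J$ of indices, $\sigma(J)$ and $n(J)$ denote the sums over $J$. In each application $\sigma_i+n_i>0$ for all $i$, and $\sigma_i+\sigma_j<1$ whenever $n_i>0$ and $j\ne i$.

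Take $k$ \emph{centers} $s_1,\dots,s_k$, and give $n_i$ \emph{blobs} to $s_i$. A blob of $s_i$ has one vertex $u_j$ for each $j\ne i$ with $\sigma_j>0$, and
$$w(u_j,s_i)=\sigma_j,\qquad w(u_j,s_j)=(1+\epsilon)\sigma_j,$$
where $\epsilon>0$ is small. Any two vertices of a blob are joined by an edge that is heavier than all the edges at the centers together. There are no other edges, and the graph is connected. Let $P$ be the $k$-cut whose $i$th part consists of $s_i$ and its blobs.

If the centers are the seeds, then the first vertex $u_j$ to arrive from any blob strictly prefers the part of $s_j$ to its own. So producing $P$ takes at least $N$ corrections. Now suppose that $\sigma_j>0$ only when $n_j=0$. Then each such $s_j$ is a whole part of $P$ and must be a seed. Every blob without a seed still needs a correction. In this case producing $P$ from \emph{any} seeds takes at least
\begin{equation}\label{eq:free}
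N-|\{i:n_i>0\}|
\end{equation}
corrections.

It remains to choose the parameters so that $P$ is the unique minimum $k$-cut, up to the numbering of its parts. A minimum $k$-cut splits no blob. So it is enough to show that, at $\epsilon=0$, every other $k$-cut $Q$ that splits no blob has $w(Q)>w(P)$. These finitely many strict inequalities persist for small $\epsilon$.

Set $\epsilon=0$. The \emph{gain} of a blob is the weight of its uncut edges to centers under $Q$, minus the same quantity under $P$. The gains sum to $w(P)-w(Q)$. Suppose a blob of $s_i$ lies in a part of $Q$ whose centers are indexed by $J$. Its gain is
$$\sigma(J\setminus\{i\})\quad\text{if } i\in J,\qquad\quad \sigma(J)-(1-\sigma_i)\le0\quad\text{if } i\notin J.$$
Let $a$ be the number of parts of $Q$ with no center. Each of them contains a blob. Also $a=\sum(|J|-1)$, where the sum is over the parts that do have a center. If $a=0$, every part has exactly one center. Then no blob has positive gain, and a blob that has left its own center has negative gain. So we may assume $a\ge1$.

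\medskip
(i) Take $n_1=k-1$ and $\sigma_1=0$, and take $n_j=0$ and $\sigma_j=1/(k-1)$ for $j\ge2$. At least $a$ blobs have gain $-1$. No part has more than $a+1$ centers, so every blob has gain at most $a/(k-1)$. The total gain is at most $-a+(k-1-a)a/(k-1)<0$. Now \eqref{eq:free} gives $c^*(k)\ge k-2$.

\medskip
For (ii) and (iii), fix constants $A_0,B>0$ with
\begin{equation}\label{eq:AB}
A_0+2\sqrt{A_0B}>1.
\end{equation}
Let $N$ be at most $k/(A_0+B)$ and within $O(1)$ of it, and let all $n_i\le1/B$. Put
$$A=k/N-B\ge A_0,\qquad \sigma_i=\frac{1-Bn_i}{AN}.$$
The numbers $\sigma_i$ are nonnegative, are $O(1/k)$, and sum to $1$. Every index set $J$ satisfies
\begin{equation}\label{eq:size}
|J|=AN\sigma(J)+Bn(J).
\end{equation}

\noindent\textbf{Claim.} For large $k$ the total gain is negative.

Let $L$ index the centers that lie in parts of $Q$ with more than $\sqrt k$ centers. Then $a\ge(1-k^{-1/2})|L|$. Put
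$$\alpha=\sigma(L),\qquad \gamma=\min\{n(L),N-a\}/N,\qquad y=a/N.$$
Set aside one blob from each part with no center. Each of these $a$ blobs has gain $-1+O(1/k)$. Among the other blobs, at most $\gamma N$ belong to centers indexed by $L$, and each of them gains at most $\alpha$. Outside $L$, at most $2a$ centers share their part with another center. They have at most $2a/B$ blobs, each of gain at most $O(k^{-1/2})$. No further blob has positive gain. So the total gain is at most $\alpha\gamma N-(1-O(k^{-1/2}))a$.

Suppose that the total gain is nonnegative. Using also \eqref{eq:size} for $L$, we obtain
$$\alpha\gamma\ge\theta y,\qquad y\ge\theta(A\alpha+B\gamma),\qquad y\le1-\gamma$$
for some $\theta=1-O(k^{-1/2})$ in $(0,1)$ that does not depend on $Q$. Since $y>0$ we have $0<\gamma<1$. Therefore
$$\frac1\theta\ge\frac{A\alpha}y+\frac{B\gamma}y\ge\theta\Bigl(\frac A\gamma+\frac{B\gamma}{1-\gamma}\Bigr)=\theta\Bigl(A+A\,\frac{1-\gamma}\gamma+B\,\frac\gamma{1-\gamma}\Bigr)\ge\theta\bigl(A+2\sqrt{AB}\bigr).$$
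For large $k$ this contradicts \eqref{eq:AB}, and the Claim is proved.

\medskip
(ii) Take $B=\varphi^{-2}/\sqrt5$ and any $A_0>1/\sqrt5$. Then \eqref{eq:AB} holds because $1+2/\varphi=\sqrt5$. As $A_0$ decreases to $1/\sqrt5$, the sum $A_0+B$ decreases to $1/\varphi$. Let $N=\lfloor k/(A_0+B)\rfloor$. Since $N<2k$, we can choose all $n_i\le2<1/B$. Hence $c(k)\ge N$ for large $k$, and (ii) follows.

\medskip
(iii) Take $B=1/11$ and $A_0=0.553$. Then \eqref{eq:AB} holds because $4A_0B>0.2>(1-A_0)^2$. Let $N$ be the largest multiple of $11$ not exceeding $k/(A_0+B)$. Give $11$ blobs to each of $N/11$ centers and none to the others. Then $\sigma_i=0$ whenever $n_i>0$, so \eqref{eq:free} gives
$$c^*(k)\ge 10N/11=10k/7.083-O(1).$$
This exceeds $1.41k$ for large $k$.
\end{proof}

\section{Approximation without Corrections}
\subsection{Prescribed Seeds}
We now ask how heavy the greedy cut can be in the best order. The upper bound below holds against every $k$-cut separating the seeds, and in particular against a minimum multiway cut.

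\begin{theorem}\label{thm:ratio}
(i) Let $P$ be any $k$-cut of a graph and let $s$ be seeds for $P$. There is an order beginning with $s$ on which $\Amin$, without corrections, outputs a cut of weight at most $\frac k2w(P)$.\\
(ii) Let $k\ge3$, $q=\lfloor(k-1)/2\rfloor$ and $0<\epsilon<1/k$. There is a connected graph with a minimum $k$-cut $P$ and seeds $s$ for $P$ such that, on every order beginning with $s$, a run of $\Amin$ with $r$ corrections outputs a cut of weight at least
$$\Bigl(1-\frac rq\Bigr)\frac{k}{2(1+\epsilon)}\,w(P).$$
\end{theorem}

\begin{proof}
(i) Say that an unplaced vertex \emph{chooses} the part it would get if it arrived next. First, as long as some unplaced vertex chooses its own part in $P$, present it. Let $X_1,\dots,X_k$ be the parts when this stops. Let $W$ be the weight of the edges between them, and let $R$ be the set of unplaced vertices.

For $v\in R\cap V_i$, let $g(v)\ne i$ be its choice at this moment, and put
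$$a_j(v)=w(v,X_j),\qquad h_v=a_{g(v)}(v)=\max_j a_j(v),\qquad o_v=\sum_{j\ne i}a_j(v).$$
Then
\begin{equation}\label{eq:ov}
h_v\le o_v,\qquad \sum_{j\ne g(v)}a_j(v)\le o_v,\qquad W+\sum_{v\in R}o_v\le w(P).
\end{equation}

We complete the order in $k$ rounds, one for each part. In round $j$ we present vertices that choose $j$ for as long as there are any. We compare two completions, with the rounds taken in the orders $1,\dots,k$ and $k,\dots,1$.

In either completion, between rounds every unplaced $v$ still chooses $g(v)$ and has weight $h_v$ to that part. To see this, note that round $j$ changes only the weights to part $j$, and can only raise them. If $v$ is unplaced after the round, it does not choose $j$. So $g(v)\ne j$, and its choice and its largest weight are unchanged. In particular $v$ is placed no later than round $g(v)$.

Suppose $v$ is placed in round $\ell$. At that time its weight to each part other than $\ell$ is at most $h_v$. Its weight to a part $j$ whose round comes after round $g(v)$ is still $a_j(v)$. So the weight cut by placing $v$ is at most
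$$(g(v)-1)h_v+\sum_{j>g(v)}a_j(v)\qquad\text{and}\qquad(k-g(v))h_v+\sum_{j<g(v)}a_j(v)$$
in the two completions, respectively. By \eqref{eq:ov} these add up to at most $k\,o_v$. The weights of the two final cuts thus add up to at most $2W+k\sum_{v\in R}o_v\le k\,w(P)$. One of them is at most $\frac k2w(P)$.

\medskip
(ii) Let $V_1$ consist of $q$ copies of $K_k$, with unit weights, that share one vertex $s_1$. In each copy call the other vertices $u_2,\dots,u_k$. Add vertices $s_2,\dots,s_k$, and join every $u_j$ to $s_j$ with weight $1+\epsilon$. The cut $P=(V_1,\{s_2\},\dots,\{s_k\})$ has weight $(k-1)q(1+\epsilon)$.

We check that $P$ is a minimum $k$-cut. Dividing $K_k$ into $h\ge2$ sets cuts at least $h(k-1)/2\ge(h-1)k/2$ edges. All the copies contain $s_1$, so a $k$-cut in which $V_1$ meets $\ell$ parts cuts at least $(\ell-1)k/2$ edges inside $V_1$. It also cuts all the edges of at least $k-\ell$ of the vertices $s_2,\dots,s_k$. Since $q(1+\epsilon)\le k/2$, its weight is at least $w(P)$.

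Now consider a copy in which no correction is made. By induction on the arrival order, each of its vertices $u_j$ goes to part $j$: it has weight $1+\epsilon$ to that part and at most $1$ to any other. So all $\binom k2$ edges of the copy are cut. There are at least $q-r$ such copies, which gives the bound.
\end{proof}

\subsection{Simple Graphs with Free Seeds}
Without weights, a good choice of seeds gives a constant ratio. The proof starts from extreme sets, as does the offline approximation of Nagamochi and Kamidoi \cite{NK}.

\begin{theorem}\label{thm:simple}
Let $P$ be a minimum $k$-cut of an unweighted simple graph. There is an order on which $\Amin$, without corrections, outputs a cut of weight at most $(2-2/k)w(P)$.
\end{theorem}

\begin{proof}
Number the parts so that $d(V_1)$ is largest. For $i\ge2$ choose a nonempty $Y_i\subseteq V_i$ that minimizes $d(Y_i)$ and, subject to that, $|Y_i|$. Then $\sum_{i\ge2}d(Y_i)\le(2-2/k)w(P)$. Let $R=V\setminus\bigcup_{i\ge2}Y_i$, and take any seeds $s_1\in R$ and $s_i\in Y_i$. It suffices to find an order in which no component of $G[R]$ and no $Y_i$ is split.

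Present the components $K$ of $G[R]$ one at a time. Let $j$ be the least index such that $s_j$ lies in $K$ or has a neighbour in $K$. Order $K$ so that each new vertex is adjacent to $s_j$ or to an earlier vertex of $K$. By induction each new vertex has a placed neighbour in part $j$, none in parts of smaller index, and at most one in each other part. So all of $K$ goes to part $j$. If there is no such $j$, the same argument sends all of $K$ to part $1$, starting from any vertex.

Next present the sets $Y_i$. If a nonempty proper subset $X$ of $Y_i$ has been placed in part $i$, then $d(X)>d(Y_i)$. This says that $w(Y_i\setminus X,X)>w(Y_i\setminus X,V\setminus Y_i)$. So some vertex of $Y_i\setminus X$ strictly prefers part $i$, and we present it next.
\end{proof}

\section{Greedy Property of Online Max $k$-Cut}\label{sec:max}
On every order $\Amax$ cuts at least a $1-1/k$ fraction of the total weight \cite{SG}, since each vertex leaves at most a $1/k$ fraction of its weight to earlier vertices uncut. For $k=2$ the best order removes the loss entirely \cite{BD}. For larger $k$ it improves the worst-case loss by at most a constant factor.

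\begin{theorem}\label{thm:max}
For every $k\ge3$ there is a weighted graph on which, in every order, $\Amax$ outputs a cut of weight at most $1-\frac1{1024k}$ times that of a maximum $k$-cut.
\end{theorem}

\begin{proof}
We first build a gadget from four copies of $K_{2,2,2}$ with unit weights. The $t$th copy has vertices $a_c^t,b_c^t$ of \emph{class} $c$, for $c=1,2,3$. For $t=1,2,3$ add the unit edges
$$a_2^ta_1^{t+1},\qquad a_3^tb_1^{t+1},\qquad b_3^tb_2^{t+1}.$$
These \emph{links} form a matching. A proper $3$-colouring of $K_{2,2,2}$ is constant on each class, and the links force consecutive copies to agree, first on class $1$ and then on class $2$. So the classes form the only partition of the gadget into three sets that contain no unit edge. Finally, join any two vertices of the same class by an edge of small weight $\epsilon>0$.

The graph consists of $r=\lfloor k/3\rfloor$ gadgets and $k-3r$ single vertices. Any two vertices that are not in a common gadget are joined by a unit edge. There are at most $8k$ vertices, so the number $W$ of unit edges is less than $32k^2$. The classes and the single vertices form a $k$-cut of weight $W$.

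Run $\Amax$ on any order. Call a gadget \emph{clean} if every unit edge meeting it is cut. A part that meets a clean gadget contains no vertex from outside that gadget.

\medskip
\noindent\textbf{Claim.} A clean gadget meets at least four parts.

Otherwise it meets exactly three, and these parts are its classes. It then contains exactly three seeds, one in each class. So one of its four copies of $K_{2,2,2}$ has no seed. Let $v$ be the first vertex of that copy to arrive. It has weight at least $\epsilon$ to the part of its own class. Within the gadget it has at most one unit edge to an earlier vertex, namely its link. So it has weight zero to one of the other two classes, and $\Amax$ does not place it with its own class. This contradiction proves the Claim.

\medskip
Some unit edge is uncut, since otherwise there would be at least $4r+(k-3r)>k$ parts. Moreover at most $k/4$ gadgets are clean, and an uncut edge meets at most two gadgets. The number of uncut unit edges is therefore at least
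$$\max\Bigl\{1,\frac{r-k/4}2\Bigr\}\ge\max\Bigl\{1,\frac{k-8}{24}\Bigr\}\ge\frac k{32}>\frac W{1024k}.$$
For small enough $\epsilon$ the output has weight at most $(1-\frac1{1024k})W$.
\end{proof}

\noindent{\sc Remarks.} 1. For $k\ge3$, Theorem~\ref{thm:upper} has no analogue for multiway cut. In the graph of Theorem~\ref{thm:ratio}(ii), let $q$ be arbitrary. A copy of $K_k$ without a correction contributes $\binom k2$ to the cut, and moving it to the part of $s_1$ would lower this to $(k-1)(1+\epsilon)$. So a minimum multiway cut for the seeds needs at least $q$ corrections.

2. It has no analogue for maximum $k$-cut either, when $k\ge3$. Lengthen each gadget above to a chain of $q$ copies of $K_{2,2,2}$. For small $\epsilon$ every maximum $k$-cut cuts all unit edges. The proof of the last Claim then shows that at least $q-3$ corrections are needed.

3. Two questions about freely chosen seeds remain open. We have not determined $c^*(k)$ beyond the range from $1.41k$ to $(\varphi+o(1))k$. We also do not know whether Theorem~\ref{thm:simple} extends to weighted graphs with some constant ratio. For them our only bound is the $k/2$ of Theorem~\ref{thm:ratio}.

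\end{document}
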